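\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title[Chow--Rashevskii at every point]{The Chow--Rashevskii theorem at every point for continuous Sobolev vector fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider continuous $W^{1,p}_{loc}$ vector fields on a domain of $\R^d$, of rank at least $k$, where $1\le k\le d-2$. Suppose that they satisfy a H\"ormander condition of step $s$ in the convex hull sense, the intermediate brackets of length $j$ being in $W^{1,p/j}_{loc}$ and the last ones locally bounded. We prove that any two points are joined by a horizontal curve if $p>(s-1)(d-k)$, and that the control distance is locally $1/s$-H\"older if $p\ge k+s(d-k)$. Both ranges are sharp. In corank one and step two, $p=1$ suffices for the first conclusion.
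\end{abstract}

\maketitle

\section{Introduction}

Suppose that smooth vector fields $X_1,\dots,X_m$ on a domain of $\R^d$, together with their Lie brackets of length at most $s$, span $\R^d$ everywhere. By the Chow--Rashevskii theorem any two points are then joined by a horizontal curve, that is, by a trajectory of $\dot x=\sum u_iX_i(x)$. Moreover, the control distance is locally at most $C|x-y|^{1/s}$, see~\cite{NSW}. The conclusions make sense for continuous fields, and the hypothesis can be stated with weak derivatives. One would like to know how integrable these derivatives have to be.

Rampazzo and Sussmann~\cite{RS} treated Lipschitz fields of step two, replacing each bracket by the convex hull of its nearby values. Their approach was extended to higher step in~\cite{FR,FGR}. Ball-box theorems under limited smoothness are proved in~\cite{BBP,MM}. In all these works the fields which enter a bracket are at least locally Lipschitz. T\"ureli~\cite{T} obtained a ball-box theorem for a class of merely continuous distributions of corank one and step two.

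Sobolev fields were considered by Kryzhevich, Stepanov and Trevisan~\cite{KST}. Under a Sobolev version of the H\"ormander condition, and assumptions on divergence, growth and existence of flows, they showed that the flows spread any set of positive measure over almost all of $\R^d$. Thus one can travel from near any point to near any other. Their theorem does not say whether two given points can be joined, or at what cost.

Exceptional points do exist. Let $U$ be the planar field which rotates around the origin with angular speed $1/(|z|\log(1/|z|))$ for small $|z|$. It is continuous, divergence free and of class $W^{1,2}$. Every constant field can be written as $[U,W]$ with $|W(z)|\le C|z|\log(1/|z|)$, and yet no combination of such fields lets one leave the origin.

In this paper we prove that examples of this kind are extremal. Let the fields be continuous, of class $W^{1,p}$ and of rank at least $k$, with $1\le k\le d-2$. Assume a H\"ormander condition of step $s$ in which the intermediate brackets of length $j$ belong to $W^{1,p/j}$ and the last ones are bounded. Then the Chow--Rashevskii theorem holds at \emph{every} point if $p>(s-1)(d-k)$, and may fail if $p=(s-1)(d-k)$. The classical H\"older estimate holds if $p\ge k+s(d-k)$, and may fail below this exponent. No assumption on the divergence is made. In corank one and step two we obtain connectivity already for $p=1$. Our other results in corank one are not claimed to be sharp.

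There are two main obstacles. First, trajectories need not be unique, so there is no endpoint map to which an open mapping theorem could be applied. We use instead the flows of mollified fields, discarding a small set of initial points at each scale in the spirit of Crippa and De Lellis~\cite{CDL}. For brackets of length two we use the dyadic splitting of a commutator which appears in the work of Bianchini and Talamini~\cite{BT} on commuting flows. Longer brackets need a different argument. Second, a given point may be discarded at every scale. We therefore need a precise bound on the discarded sets. It shows that almost every $(d-k)$-dimensional slice transversal to the fields contains no exceptional points at all, and such slices can be reached from anywhere.

\section{Notation and preliminaries}

\subsection{Basic notation}
We write $|E|$ for the Lebesgue measure of $E$, $B_r(x)$ for open balls, $B_r:=B_r(0)$, and $\mathcal M$ for the Hardy--Littlewood maximal operator. Matrices carry the operator norm. We fix a smooth kernel $\varphi\ge0$ of unit mass supported in $B_1$, and let $f^\ell$ be the convolution of $f$ with $\ell^{-d}\varphi(\cdot/\ell)$.

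\subsection{Vector fields and their Lie brackets}
Throughout, $\Omega\subset\R^d$ is open and connected, $1\le p<\infty$, and
\[
X_1,\dots,X_m\in C(\Omega;\R^d)\cap W^{1,p}_{loc}(\Omega;\R^d).
\]
For words $w$ in the letters $1,\dots,m$, of length $|w|$, we define inductively
\[
X_{iw}:=[X_i,X_w]=DX_w\,X_i-DX_i\,X_w .
\]

\begin{definition}
A word $w$ of length $n$ is $p$-regular if, for every word $v$ formed from the letters of $w$, one has $X_v\in W^{1,p/|v|}_{loc}$ when $|v|<n$, and $X_v\in L^\infty_{loc}$ when $|v|=n$.
\end{definition}

We use this notion only when $n\le2$ or $p\ge n$. In these cases the successive brackets are well defined and locally integrable.

\subsection{Horizontal curves}
An absolutely continuous curve $x\colon[0,T]\to\Omega$ is horizontal if $\dot x=\sum u_iX_i(x)$ a.e.\ for some measurable $u$ with $|u|\le1$. The control distance $\dd_X(x,y)\in[0,\infty]$ is the infimum of the durations $T$ of horizontal curves joining $x$ to $y$.

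\section{Setting and main result}

\begin{definition}\label{def:H}
Condition $(H_{s,p})$ holds if for every point of $\Omega$ there are $p$-regular words $w_1,\dots,w_N$ of length at most $s$ and compact convex sets $K_1,\dots,K_N\subset\R^d$ such that
\begin{itemize}
\item[(i)] $X_{w_j}\in K_j$ a.e.\ in a neighborhood of the point;
\item[(ii)] any vectors $Y_1\in K_1,\dots,Y_N\in K_N$ span $\R^d$.
\end{itemize}
\end{definition}

For continuous brackets $X_{w_j}$ this is the usual requirement that they span $\R^d$ at the point. The use of convex sets for discontinuous brackets comes from~\cite{RS}. Set
\[
p_0:=2\quad\text{if }s=2,\qquad p_0:=s+1\quad\text{if }s\ge3 .
\]

\begin{theorem}\label{th:main}
Let $s\ge2$, $1\le k<d$ and $c:=d-k$. Suppose that $(H_{s,p})$ holds and that $X_1(x),\dots,X_m(x)$ span a space of dimension at least $k$ for every $x\in\Omega$.
\begin{itemize}
\item[(i)] If $p>\max\{p_0,(s-1)c\}$, or if $s=2$ and $c=1$, then any two points of $\Omega$ are joined by a horizontal curve, and $\dd_X$ induces the Euclidean topology.
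\item[(ii)] If $p>p_0$ and $p\ge k+sc$, then every point has a neighborhood in which $\dd_X(x,y)\le C|x-y|^{1/s}$.
\end{itemize}
\end{theorem}

If $c\ge2$, then $(s-1)c\ge p_0$, so $p_0$ plays no role. In this case both ranges are optimal.

\begin{theorem}\label{th:sharp}
Let $s\ge2$, $k\ge1$, $c\ge2$ and $d=k+c$. In each of the following cases there is a family of continuous divergence free $W^{1,p}_{loc}$ fields on $\R^d$, of rank at least $k$ everywhere, which satisfies $(H_{s,p})$ with the $X_{w_j}$ equal to the coordinate vectors and has the stated property.
\begin{itemize}
\item[(i)] For $p=(s-1)c$: no horizontal curve leaves $\R^k\times\{0\}$.
\item[(ii)] For any given $p\in[s,k+sc)$: the ratio $\dd_X(0,y)/|y|^{1/s}$ is unbounded as $y\to0$.
\end{itemize}
\end{theorem}

\begin{example}
Let $X_1,X_2$ be continuous $W^{1,1}_{loc}$ fields in $\R^3$ with bounded bracket and $\det(X_1,X_2,[X_1,X_2])\ge1$ a.e. Then $(H_{2,1})$ holds with $k=2$, so any two points are joined by a horizontal curve. If the fields belong to $W^{1,4}_{loc}$, then locally $\dd_X(x,y)\le C|x-y|^{1/2}$.
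\end{example}

\begin{remark}
The exponents $p/j$ are those of the Gagliardo--Nirenberg inequality. If bounded fields belong to $W^{s-1,q}_{loc}$, their brackets of length $j<s$ belong to $W^{1,p/j}_{loc}$ with $p=(s-1)q$. Condition $(H_{s,p})$ asks for no higher derivatives of the fields themselves.
\end{remark}

\begin{remark}
Unlike~\cite{KST}, we assume continuity of the fields, which is automatic for $p>d$, and we allow measurable controls rather than finitely many flow arcs. The fields of Theorem~\ref{th:sharp}(i) grow at most linearly and satisfy the hypotheses of~\cite{KST}. So those hypotheses do not imply connectivity of all points, even by general horizontal curves.
\end{remark}

\subsection{The counterexamples}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Write $x=(x',z)\in\R^k\times\R^c$. In the two cases let, respectively,
\begin{align*}
\varrho&:=|z|, & \omega&:=\big(\varrho\log(e+1/\varrho)\big)^{-1/(s-1)},\\
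\varrho&:=(|x'|^{2s}+|z|^2)^{1/2}, & \omega&:=\varrho^{-(1+\varepsilon)/s},
\end{align*}
where $0<\varepsilon<1$ and $(1+\varepsilon)p<k+sc$. In both cases $\omega\in L^p_{loc}$; in the first this uses $c\ge2$. Put $L:=\omega^{1-s}/\varrho$. As $\varrho\to0$ we have
\[
|D^l\omega|\le C_l\,\omega\varrho^{-l},\qquad \omega\to\infty,\qquad \varrho\omega\to0,\qquad L=o(\omega).
\]

For each $j\in\{1,\dots,c\}$ choose $i\ne j$ and set
\[
R_j:=z_i\partial_{z_j}-z_j\partial_{z_i},\qquad \nabla^\perp f:=(\partial_{z_i}f)\partial_{z_j}-(\partial_{z_j}f)\partial_{z_i}.
\]
Let $f_j$ be the linear function of $(z_i,z_j)$ with $R_j^{s-1}f_j=z_i$. Our family consists of $\partial_{x'_1},\dots,\partial_{x'_k}$ and
\[
U_j:=\omega R_j,\qquad W_j:=\nabla^\perp(\omega^{1-s}f_j),\qquad j=1,\dots,c,
\]
extended by zero to $\{\varrho=0\}$. Since $R_j\omega=0$, these fields are divergence free and $[U_j,\nabla^\perp f]=\nabla^\perp(U_jf)$. Hence
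\[
(\operatorname{ad}U_j)^{s-1}W_j=\nabla^\perp z_i=\partial_{z_j}.
\]

By induction, a bracket $Y$ of $U_j,W_j$ of length $n$, in which $W_j$ occurs $a$ times, satisfies $|D^lY|\le C\omega^{n-a}L^a\varrho^{1-l}$ for $0<\varrho\le1$. It vanishes if $a=0$ and $n\ge2$, and $|Y|\le C\omega^{n-s}$ if $a\ge1$. So $Y$ is locally bounded for $n=s$. For $n<s$ it is continuous, it is smooth outside a set of codimension at least two, and $|DY|\le C\omega^n$. Thus $Y\in W^{1,p/n}_{loc}$, and $(H_{s,p})$ holds.

Only the $W_j$ change $|z|$. Along a horizontal curve, while $\varrho\le1$, we therefore have
\[
\Big|\frac{d}{dt}|z|\Big|\le C\omega^{1-s}.
\]
In case (i) the right-hand side is $C|z|\log(e+1/|z|)$, and Osgood's criterion gives the claim. In case (ii) we get $|\dot\varrho|\le C\varrho^{1-1/s}$. A curve starting at $0$ then satisfies $\varrho\le Ct^s$ for small $t$, and consequently $|z|\le Ct^{s+(s-1)\varepsilon}$. Taking $y=(0,z)$ concludes the proof.
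\end{proof}

\section{Proof of Theorem~\ref{th:main}}

\subsection{Basic idea of the proof}
A displacement of size $r$ along a bracket of length $s$ should take time $r^{1/s}$. On this time scale the fields behave like Lipschitz ones, except near the set where $|DX_i|\gtrsim r^{-1/s}$, which has measure $O(r^{p/s})$. Accordingly, we prove that $\dd_X(x,x+v)\le C|v|^{1/s}$ outside a set of measure $C|v|^{p/s}$. Subdividing segments, we improve this to
\[
|\{x:\dd_X(x,x+v)>C\lambda\}|\le C(|v|/\lambda)^{p/(s-1)},\qquad |v|^{1/s}\le\lambda\le1 .
\]
Let $p/(s-1)>c$ and let $\lambda$ be a small power of $|v|$. In a typical $c$-dimensional slice the exceptional set is then too small to fill even one ball of radius $|v|$. This makes the distance continuous on the whole slice.

\subsection{Localization}
Fix a point of $\Omega$. After an affine change of variables and a relabeling, it is the origin and $X_i(0)=e_i$ for $i\le k$. For claim (i) it suffices to prove
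\begin{equation}\label{eq:goal}
\dd_X(x,0)\to0\quad\text{as }x\to0 .
\end{equation}
Indeed, the classes of points at finite distance are then open, so there is only one. Conversely, $\dd_X$-convergence implies Euclidean convergence because the fields are locally bounded.

Choose $R$ so that $\bar B_{5R}$ lies in the neighborhood of Definition~\ref{def:H}. For $\delta\in[0,1]$ define $\dd_\delta$ on $\bar B_{4R}$ like $\dd_X$, but using curves in $\bar B_{4R}$ with $|\dot x-\sum u_iX_i(x)|\le\delta$. Then
\[
|x-y|/C\le\dd_\delta(x,y)\le|x-y|/\delta,\qquad \dd_X\le\dd_0 .
\]
The Arzel\`a--Ascoli theorem, weak compactness of the controls and continuity of the fields give $\dd_\delta\uparrow\dd_0$ as $\delta\downarrow0$. In particular $\dd_0$ is lower semicontinuous. \emph{No constant below depends on $\delta$.}

Set $K_{N+j}:=-K_j$, the set corresponding to $-X_{w_j}$. For a unit vector $\xi$, Definition~\ref{def:H}(ii) shows that some $K_j$ misses $\xi^\perp$. By convexity and compactness there is $\theta>0$ with
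\begin{equation}\label{eq:sep}
\max_{j\le2N}\ \min_{Y\in K_j}\xi\cdot Y\ge2\theta\qquad\text{for all }|\xi|=1 .
\end{equation}
It follows that
\begin{equation}\label{eq:hull}
\bar B_\theta\subset\operatorname{conv}\{Y_1,\dots,Y_{2N}\}\quad\text{whenever }\dist(Y_j,K_j)\le\theta\text{ for all }j .
\end{equation}

Until Section~\ref{sec:corank1} we assume $p>p_0$. In particular $p>s$.

\subsection{Following one bracket}\label{sec:one}
Fix one of the $2N$ signed brackets $\varsigma X_{\bar w}$, $\varsigma=\pm1$, with its set $K$, and let $n:=|\bar w|$. In this section all words are formed from the letters of $\bar w$, and all controls are piecewise constant. Functions are extended by zero outside $B_{5R}$ before being mollified. Let
\[
g:=\mathbf 1_{B_{5R}}\Big(\sum_i|DX_i|+\sum_{|w|<n}|DX_w|^{1/|w|}\Big)\in L^p(\R^d).
\]
For small $\ell>0$ put
\begin{gather*}
\rho:=\ell^{1/n},\qquad \gamma:=\rho\,(\mathcal M(g^s))^{1/s},\\
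V_w:=\rho^{|w|}(X_w)^\ell,\qquad E_{iw}:=[V_i,V_w]-V_{iw},\qquad V_u:=\sum u_iV_i .
\end{gather*}
The maximal theorem gives $\|\gamma\|_p\le C\rho$. By Lemma~\ref{lm:moll}, for $x\in B_{4R}$ the following bounds hold on all of $B_{3\ell}(x)$:
\begin{equation}\label{eq:moll}
\begin{aligned}
|DV_i|+\ell|D^2V_i|&\le C\gamma(x),\\
|DV_w|&\le C\gamma(x)^{|w|}&&(|w|<n),\\
|V_w|+\ell|DV_w|&\le C\ell&&(|w|=n),\\
|E_w|+\ell|DE_w|&\le C\ell\gamma(x)^{|w|}&&(2\le|w|\le n).
\end{aligned}
\end{equation}
Also $\varsigma(X_{\bar w})^\ell\in K$ there, by convexity. Since $|V_i|\le C\rho$, all trajectories below stay in $B_{4R}$ when $\ell$ is small.

\begin{lemma}\label{lm:smooth}
Let $\bar\tau>0$ be sufficiently small and $\eta:=\bar\tau^2$. There is a control $u$ on $[0,1]$, $|u|\le C$, with the following property for all small $\ell$. Let $F$ be the time one flow of $V_u$, and $\bar Y(y):=(F(y)-y)/(\bar\tau\ell)$. Then for all $x\in B_{2R}$ outside a Borel set of measure at most $C\eta^{-p}\rho^p$, and all $y\in B_{\ell/2}(x)$,
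\begin{equation}\label{eq:smooth}
\dist(\bar Y(x),K)\le\frac\theta2+C\sqrt{\bar\tau},\qquad
|\bar Y(y)-\bar Y(x)|\le C\Big(\bar\tau+\frac{|y-x|}\ell\Big).
\end{equation}
Here $C$ does not depend on $\bar\tau$ or $\ell$.
\end{lemma}

\begin{proof}
\emph{Case $n=1$.} Let $\bar w=i$ and $u:=\varsigma\bar\tau e_i$. Then $\bar Y$ is the average of $\varsigma X_i^\ell$ along an arc of length at most $C\bar\tau\ell$. Since $|DX_i^\ell|\le C/\ell$, \eqref{eq:smooth} holds for every $x$.

\smallskip
\emph{Case $n=2$.} Interchanging the two letters if necessary, we may write $\varsigma X_{\bar w}=[X_i,X_{i'}]$. Let $a_j,b_j$ be the flows of $V_i,V_{i'}$ at time $2^{-j}\sqrt{\bar\tau}$, and let $H_j:=b_j^{-1}a_j^{-1}b_ja_j$. We take $F:=H_0$. One has the identity
\[
H_{j-1}=(b_j^{-1}H_jb_j)\,\big((a_jb_j)^{-1}H_j\,a_jb_j\big)\,H_j\,(a_j^{-1}H_ja_j),
\]
compare~\cite[Proposition 3.1]{BT}. So, for every $q$, $H_0$ is a composition of the $4^q$ maps $P^{-1}H_qP$, where
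\[
P=P_q\cdots P_1,\qquad P_j\in\{\mathrm{id},a_j,b_j,a_jb_j\}.
\]

Fix $\mu>0$ with $(1-\mu)p>2$. Call $x\in B_{2R}$ good if, for all $j$ and all $P_1,\dots,P_j$, the time integral of $\gamma$ along the arc which realizes $P_j$ from $P_{j-1}\cdots P_1x$ is at most $\eta2^{-\mu j}$. If this first fails at level $j$, then the Jacobian of $P_{j-1}\cdots P_1$ at $x$ is at least $1/2$. By Lemma~\ref{lm:flow}(a), the points which are not good have measure at most
\[
C\sum_j4^j\,2^{-j(1-\mu)p}\eta^{-p}\rho^p\le C\eta^{-p}\rho^p .
\]
For good $x$, Lemma~\ref{lm:flow}(b) gives $|DP-\Id|+\ell|D^2P|\le C\eta$ on $B_\ell(x)$ for every $P$. By~\eqref{eq:moll}, the field $Z_P:=(DP)^{-1}\,[V_i,V_{i'}]\circ P$ then satisfies
\begin{equation}\label{eq:ZP}
\dist(Z_P/\ell,K)\le C(\eta+\gamma(Px)^2),\qquad |DZ_P|\le C(1+\gamma(Px)^2)\quad\text{on }B_\ell(x).
\end{equation}

The fields $V_i,V_{i'}$ are smooth and compactly supported, and each $P$ is a flow of total time at most $2$. Hence
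\[
P^{-1}H_qP(y)=y+4^{-q}\bar\tau Z_P(y)+O(8^{-q}),
\]
where the implied constant may depend on $\ell$, but not on $y$, $P$ or $q$. Fix $q$ so large that $4^q$ such remainders add up to at most $\bar\tau^2\ell$. Discard the good points with $4^{-q}\sum_P\gamma(Px)^p>\eta^p$. By a change of variables they have measure at most $C\eta^{-p}\rho^p$.

For the remaining $x$ we have $4^{-q}\sum_P\gamma(Px)^2\le\eta^2$. By~\eqref{eq:ZP}, the successive images of a point $y\in B_{\ell/2}(x)$ under the $4^q$ maps stay within $C\bar\tau\ell$ of $y$, hence in $B_\ell(x)$. Adding the increments and using~\eqref{eq:ZP} again gives~\eqref{eq:smooth}.

\smallskip
\emph{Case $n\ge3$.} Now $p>s+1$. Let $M$ bound the brackets of length $n$ on $B_{5R}$. Take the controls $u^\tau$ and the functions $b_w(\tau,t)$ of Lemma~\ref{lm:controls}, with $\theta'=\theta/(2M)$. Set $u^\tau:=u^0$ for $-1\le\tau\le0$. Let $F(\tau,t,\cdot)$ be the flow of $V_{u^\tau}$, and $J:=D_yF$. The control in the statement will be $u^{\bar\tau}$.

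\emph{Step 1: the variation formula.} For $\tau>0$ define $\zeta$ by
\begin{equation}\label{eq:var}
\partial_\tau F=\sum_{|w|<n}b_wV_w(F)+\zeta .
\end{equation}
With $u=u^\tau$ and $h=\partial_\tau u^\tau$ we have
\[
\partial_t\partial_\tau F=DV_u\,\partial_\tau F+V_h,\qquad \partial_t\big(V_w(F)\big)=DV_u\,V_w+[V_u,V_w],
\]
all fields being evaluated at $F$. Together with~\eqref{eq:b} this gives
\begin{equation}\label{eq:zeta}
\partial_t\zeta=DV_u\,\zeta+f,\qquad \zeta|_{t=0}=0,\qquad
f:=\sum_{|w|=n}\dot b_wV_w+\sum_{2\le|w|\le n}\dot b_wE_w .
\end{equation}
The propagator of this linear equation is $J(t)J(t')^{-1}$.

\emph{Step 2: the exceptional set.} First discard the $x$ with $\int_0^1\gamma(F(0,t,x))\,dt>\eta$, using Lemma~\ref{lm:flow}(a). For the other $x$, Lemma~\ref{lm:flow}(b) gives $|J-\Id|\le1/4$ on $\bar B_\ell(x)$ when $\tau\le0$. Let $\tau^*(x)$ be the largest $\tau\le\bar\tau$ such that
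\[
|J-\Id|\le1/2\quad\text{on }[0,\tau]\times[0,1]\times\bar B_\ell(x).
\]
Put $\Gamma(\tau):=\big(\int_0^1\gamma(F(\tau,t,x))^p\,dt\big)^{1/p}$. Since $\det J(\tau,t,x)\ge2^{-d}$ for $\tau\le\tau^*(x)$, a change of variables shows that the integral in $x$ of $\int_{-1}^{\tau^*(x)}\Gamma^p\,d\tau$ is at most $C\rho^p$. After discarding a further set of measure $C\eta^{-p}\rho^p$ we have
\begin{equation}\label{eq:energy}
\int_{-1}^{\tau^*(x)}\Gamma^p\,d\tau\le\eta^p .
\end{equation}

\emph{Step 3: $\tau^*(x)=\bar\tau$.} Let $\tau\le\tau^*(x)$ and $y\in\bar B_\ell(x)$. Then $|F(\tau,t,y)-F(\tau,t,x)|\le2\ell$. So~\eqref{eq:moll} applies at $F(\tau,t,y)$ with $\gamma=\gamma(F(\tau,t,x))$, and $|f|+\ell|Df|\le C\ell(1+\gamma^s)$. Duhamel's formula for~\eqref{eq:zeta} yields $|\zeta|\le C\ell(1+\Gamma^s)$. The derivative $D_y\zeta$ solves the same equation with source $D^2V_u[J,\zeta]+Df\,J$. Therefore
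\begin{equation}\label{eq:Dzeta}
|D_y\zeta|\le C(1+\Gamma^{s+1}).
\end{equation}
Using $\partial_tJ=DV_u\,J$ and differentiating~\eqref{eq:var} in $y$, we obtain
\begin{equation}\label{eq:dJ}
|\partial_tJ|\le C\gamma,\qquad |\partial_\tau J|\le C(1+\gamma^{s-1}+\Gamma^{s+1})\mathbf 1_{\{\tau>0\}} .
\end{equation}

Fix $y$, $\tau\in[0,\tau^*(x)]$ and $t$. Let $T_j\ni t$ be nested dyadic intervals of length $2^{-j}$, and
\[
I_j:=[\tau-2^{-j(s-1)},\tau],\qquad Q_j:=I_j\times T_j,\qquad |Q_j|=2^{-js}.
\]
Denote by $J_j$ the mean of $J(\cdot,\cdot,y)$ over $Q_j$. The Poincar\'e inequality on rectangles, \eqref{eq:dJ}, \eqref{eq:energy} and H\"older's inequality give
\begin{align*}
|J_{j+1}-J_j|&\le C|T_j|\fint_{Q_j}|\partial_tJ|+C|I_j|\fint_{Q_j}|\partial_\tau J|\\
&\le C\Big(2^{-j(1-\frac sp)}\eta+\big(2^{-j(1-\frac sp)}\eta\big)^{s-1}+\sqrt{\bar\tau|I_j|}+|I_j|^{1-\frac{s+1}p}\eta^{s+1}\Big).
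\end{align*}
These bounds are summable since $p>s+1$. Also $|J_0-\Id|\le C\eta$, because $J=\Id$ at $t=0$. Hence
\begin{equation}\label{eq:Jsmall}
|J(\tau,t,y)-\Id|\le C\sqrt{\bar\tau}\le1/4 .
\end{equation}
By continuity, $\tau^*(x)=\bar\tau$.

\emph{Step 4: conclusion.} We have $F(0,1,y)=y$, and $b_w(\tau,1)=0$ for $|w|<n$. Thus
\[
\bar Y(y)=\frac1\ell\fint_0^{\bar\tau}\zeta(\tau,1,y)\,d\tau .
\]
By Duhamel's formula, \eqref{eq:Jsmall}, \eqref{eq:moll} and~\eqref{eq:top}, the vector $\zeta(\tau,1,y)/\ell$ differs from
\[
\int_0^1\pi(t)\,\varsigma(X_{\bar w})^\ell(F(\tau,t,y))\,dt\in K
\]
by at most $\theta/2+C(\sqrt{\bar\tau}+\Gamma+\Gamma^s)$. By~\eqref{eq:energy}, $\fint_0^{\bar\tau}\Gamma^p\le\bar\tau^p$. This proves the first estimate in~\eqref{eq:smooth}. By~\eqref{eq:Dzeta}, $|D\bar Y|\le C/\ell$ on $B_\ell(x)$, which proves the second.
\end{proof}

We now replace these trajectories by almost horizontal ones.

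\begin{lemma}\label{lm:move}
Let $0<\varepsilon<1$. For all $0<a<a_\varepsilon$ and $0<\delta\le1$ there are a Borel set $G\subset B_{2R}$ with $|B_{2R}\setminus G|\le C_\varepsilon a^{p/s}$ and a Borel map $\Psi(x)=x+aY(x)$ on $G$ such that
\begin{itemize}
\item[(a)] $\dd_\delta(x,\Psi(x))\le C_\varepsilon a^{1/s}$ and $\dist(Y(x),K)\le\theta$;
\item[(b)] $|Y(x)-Y(y)|\le\varepsilon$ if $x,y\in G$ and $|x-y|\le a/\varepsilon$;
\item[(c)] $|\Psi^{-1}(E)|\le(1+\varepsilon)|E|$ for every Borel set $E$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:smooth} with $\bar\tau$ a small multiple of $\varepsilon^2$ and $\ell:=a/\bar\tau$. Then $\rho\le\ell^{1/s}=C_\varepsilon a^{1/s}$. Choose $\sigma\le\ell$ so that $\sum_i|X_i^\sigma-X_i|\le\delta$ on $\bar B_{4R}$. Let $\Psi$ be the time one flow of $\rho\sum u_iX_i^\sigma$, so that $\dd_\delta(x,\Psi(x))\le C\rho$. By Lemma~\ref{lm:flow}(a),(c), outside a further set of measure $C\eta^{-p}\rho^p$ we have
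\[
\det D\Psi\ge e^{-C\eta},\qquad |Y-\bar Y|\le C\eta\ell/a=C\bar\tau .
\]
All the claims now follow from~\eqref{eq:smooth}.
\end{proof}

\subsection{The distance from $x$ to $x+v$ for most $x$}
The point of the next lemma is that $C_0$ does not depend on the accuracy $\kappa$.

\begin{lemma}\label{lm:comp}
There is $C_0$ with the following property. For $0<\kappa<1$, $|v|\le r<r_\kappa$ and $0<\delta\le1$, there are a Borel set $G\subset B_R$ with $|B_R\setminus G|\le C_\kappa r^{p/s}$ and a Borel map $\Phi$ on $G$ such that
\[
\dd_\delta(x,\Phi(x))\le C_\kappa r^{1/s},\qquad|\Phi(x)-x-v|\le\kappa r,\qquad|\Phi^{-1}(E)|\le C_0|E|
\]
for all $x\in G$ and all Borel sets $E$.
\end{lemma}

\begin{proof}
Let $q$ be a large integer, $a:=r/q$, $L:=\lceil q/\theta\rceil$ and $\varepsilon:=1/(C_1q)$. Here $C_1$ is a large constant independent of $q$. Lemma~\ref{lm:move} gives $G_j,\Psi_j,Y_j$ for $j\le2N$. Let $G$ consist of those $x\in B_R$ at which every composition of at most $L$ of the $\Psi_j$, including the empty one, is defined and takes its value in $\bigcap_jG_j$. Such compositions move points by at most $CLa\le Cr$. So Lemma~\ref{lm:move}(c) gives $|B_R\setminus G|\le C_qr^{p/s}$.

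Divide $\R^d$ into cubes of side $r$. In each cube $Q$ meeting $G$ choose $x_Q\in Q\cap G$. By~\eqref{eq:hull},
\[
v=a\sum_j\lambda_jY_j(x_Q)\quad\text{with }\lambda_j\ge0,\quad\sum_j\lambda_j\le L .
\]
On $Q\cap G$ define $\Phi$ by applying each $\Psi_j$ exactly $\lfloor\lambda_j\rfloor$ times, in a fixed order. All intermediate points lie within $C_1r=a/\varepsilon$ of $x_Q$. Hence, by Lemma~\ref{lm:move}(b),
\[
|\Phi(x)-x-v|\le Ca+L\varepsilon a\le Cr/q ,
\]
which is at most $\kappa r$ for large $q$. On each cube, taking preimages increases measure by a factor at most $(1+\varepsilon)^L\le C$. The images of different cubes have bounded overlap. Both bounds are independent of $q$, which gives $C_0$.
\end{proof}

The remaining error is absorbed at a smaller scale, as in H\"ormander's argument~\cite{H}.

\begin{lemma}\label{lm:most}
There are $\Lambda$, $C$ and $r_0>0$ such that, for $|v|\le r\le r_0$ and $0<\delta\le1$,
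\[
|\{x\in B_{R/2}:\dd_\delta(x,x+v)>\Lambda r^{1/s}\}|\le Cr^{p/s}.
\]
\end{lemma}

\begin{proof}
Choose $\kappa$ with $(2\kappa)^{1/s}\le1/4$ and $2^d(C_0+1)(2\kappa)^{p/s}\le1/2$. Put $\Lambda:=2C_\kappa$, $r':=2\kappa r$, and
\begin{align*}
\beta(r)&:=\sup_{|v|\le r}|\{x\in B_{R-4r}:\dd_\delta(x,x+v)>\Lambda r^{1/s}\}|,\\
f(x)&:=\mathbf 1_{B_{R-4r'}}(x)\fint_{B_{r'}}\mathbf 1_{\{\dd_\delta(x,x+v')>\Lambda(r')^{1/s}\}}\,dv' .
\end{align*}
Then $\int f\le\beta(r')$.

Given $v$, take $G$ and $\Phi$ from Lemma~\ref{lm:comp}. Suppose that $x\in G\cap B_{R-4r}$ and $\dd_\delta(x,x+v)>\Lambda r^{1/s}$. Then $\Phi(x)$ and $x+v$ belong to $B_{R-4r'}$. For each $y\in B_{\kappa r}(x+v)$, one of $\dd_\delta(\Phi(x),y)$ and $\dd_\delta(x+v,y)$ exceeds $\Lambda r^{1/s}/4\ge\Lambda(r')^{1/s}$. Averaging in $y$ gives
\[
1\le2^d\big(f(\Phi(x))+f(x+v)\big).
\]
Integrating in $x$ we get $\beta(r)\le C_\kappa r^{p/s}+2^d(C_0+1)\beta(r')$, and so
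\[
r^{-p/s}\beta(r)\le C_\kappa+\tfrac12(r')^{-p/s}\beta(r').
\]
Since $\dd_\delta(x,x+v)\le r/\delta$, the function $\beta$ vanishes for small $r$. Iteration gives $\beta(r)\le2C_\kappa r^{p/s}$.
\end{proof}

\begin{lemma}\label{lm:weak}
There are $C_*$, $C$ and $r_0>0$ such that, for $|v|\le r\le r_0$ and $r^{1/s}\le\lambda\le1$,
\[
|\{x\in B_{R/4}:\dd_0(x,x+v)>C_*\lambda\}|\le C(r/\lambda)^{p/(s-1)}.
\]
\end{lemma}

\begin{proof}
By monotone convergence it suffices to prove this for $\dd_\delta$, $\delta>0$. Let $r_j:=2^{-j}r$ for $j\ge0$. Divide the segment $[x,x+v]$ into $2^j$ equal pieces. Call a piece bad if the $\dd_\delta$-distance between its endpoints exceeds $\Lambda r_j^{1/s}$. By Lemma~\ref{lm:most}, the number $n_j(x)$ of bad pieces satisfies $\int_{B_{R/4}}n_j\le C2^jr_j^{p/s}$. For large $j$ there are no bad pieces.

Let $i\ge0$ be the largest integer with $2^ir_i^{1/s}\le\lambda$. Starting from generation $i$, bisect bad pieces until none is left. This gives
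\[
\dd_\delta(x,x+v)\le\Lambda\lambda+2\Lambda\sum_{j\ge i}r_j^{1/s}n_j(x).
\]
The integral of the last sum is at most $C\sum_{j\ge i}2^jr_j^{(p+1)/s}\le C\lambda r_i^{p/s}$. So $\dd_\delta(x,x+v)\le3\Lambda\lambda$ outside a set of measure $Cr_i^{p/s}$. Finally, maximality of $i$ gives $r_i^{(s-1)/s}\le2r/\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} for $p>p_0$}\label{sec:slices}
Write $x=(x',z)\in\R^k\times\R^c$. Let $D=D'\times D''\subset B_{R/4}$ be a product of small balls centered at the origin. Inverting the matrix of the first $k$ components of $X_1,\dots,X_k$, we get combinations of these fields with bounded coefficients of the form
\[
Z_i=(e_i,A\,e_i),\qquad A\in C\cap W^{1,p}(D;\R^{c\times k}),\qquad A(0)=0 .
\]
By Peano's theorem, for $x$ and $\xi\in\R^k$ near the origin the segment from $x'$ to $\xi$ has a \emph{lift} starting at $x$, that is, a solution of $\dot z=A(x'+t(\xi-x'),z)(\xi-x')$ on $[0,1]$. Its endpoint lies in the slice $\{\xi\}\times D''$, at $\dd_0$-distance at most $C|\xi-x'|$ from $x$.

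Choose $\alpha\in(0,1/s]$ such that
\[
\nu:=\frac{(1-\alpha)p}{s-1}-c>0 .
\]
This is possible when $p>(s-1)c$. Under the assumptions of (ii) we take $\alpha=1/s$, so that $\nu=p/s-c\ge k/s$. For small $r$, with $r_j=2^{-j}r$, define
\[
S_r(\xi):=\sum_{j\ge0}r_j^{-2c}\,\big|\{(z,\zeta)\in D''\times D'':|z-\zeta|\le2r_j,\ \dd_0((\xi,z),(\xi,\zeta))>C_*(2r_j)^\alpha\}\big| .
\]
Lemma~\ref{lm:weak} and Fubini's theorem give
\begin{equation}\label{eq:S}
\int_{D'}S_r\,d\xi\le Cr^\nu .
\end{equation}

We claim that there is $\varepsilon_0>0$ such that $S_r(\xi)\le\varepsilon_0$ implies
\begin{equation}\label{eq:slice}
\dd_0((\xi,z_1),(\xi,z_2))\le Cr^\alpha\quad\text{for all }z_1,z_2\in\tfrac12D''\text{ with }|z_1-z_2|\le r .
\end{equation}
Indeed, choose independent uniformly distributed points $\zeta^i_j\in B_{r_j/2}(z_i)$, for $i=1,2$ and $j\ge0$. Consider the event that $(\zeta^1_0,\zeta^2_0)$ belongs to the zeroth set in the definition of $S_r$, or that some $(\zeta^i_j,\zeta^i_{j+1})$ belongs to the $j$-th set. Its probability is at most $CS_r(\xi)<1$. For a choice outside this event, the triangle inequality and lower semicontinuity of $\dd_0$ give~\eqref{eq:slice}.

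\begin{proof}[Proof of (i)]
For dyadic $r$, the numbers $S_r(\xi)$ are the tails of one series. By~\eqref{eq:S} they tend to zero for a.e.\ $\xi$. Fix such a $\xi$ near the origin, and let $x_n\to0$. Lifting segments, we join $x_n$ to points $(\xi,z_n)$. Any subsequence has a further subsequence along which $z_n\to z\in\frac12D''$. Lower semicontinuity gives $\dd_0(0,(\xi,z))\le C|\xi|$, and~\eqref{eq:slice} gives $\dd_0((\xi,z_n),(\xi,z))\to0$. Hence $\limsup\dd_0(x_n,0)\le2C|\xi|$. Letting $\xi\to0$ proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $x\ne y$ be near the origin and $r:=|x-y|^{1/s}$. After moving $y$ along a lift, at cost $Cr^s$, we may assume that $y'=x'$ and $|x-y|\le Cr^s$. For $\xi\in B_r(x')\subset\R^k$ lift the segment $\xi_t=x'+t(\xi-x')$ from both $x$ and $y$. Let $\Delta(t)$ be the distance between the two lifts.

Since $p>c$, Morrey's inequality on slices gives $H\in L^p(D')$, with values in $[0,\infty]$, such that
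\[
|A(\xi,z)-A(\xi,\zeta)|\le H(\xi)|z-\zeta|^{1-c/p}.
\]
Thus $\dot\Delta\le rH(\xi_t)\Delta^{1-c/p}$, and
\[
\Delta(1)^{c/p}\le\Delta(0)^{c/p}+r\int_0^1H(\xi_t)\,dt .
\]
The mean of the last term over $\xi\in B_r(x')$ is at most
\[
Cr\int_0^1(tr)^{-k/p}\,dt\le Cr^{1-k/p}\le Cr^{sc/p},
\]
because $p\ge k+sc$. Therefore $\Delta(1)\le Cr^s$ for at least three quarters of the points $\xi\in B_r(x')$.

By~\eqref{eq:S} and $\nu\ge k/s$, the mean of $S_{\varepsilon r^s}$ over $B_r(x')$ is at most $C\varepsilon^{k/s}$. For a small fixed $\varepsilon$, at least three quarters of the points $\xi$ therefore satisfy $S_{\varepsilon r^s}(\xi)\le\varepsilon_0$. Choose $\xi$ with both properties. Applying~\eqref{eq:slice} at most $C/\varepsilon$ times, we join the endpoints of the two lifts at cost $Cr$. Hence $\dd_0(x,y)\le Cr$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(i) in corank one and step two}\label{sec:corank1}
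Now $s=2$, $z\in\R$ and $p\ge1$. We keep $D$, $A$ and $Z_i$ from Section~\ref{sec:slices}. If some $X_i(0)$ has a nonzero $z$-component, the fields span $\R^d$ near the origin and~\eqref{eq:goal} is clear. Otherwise~\eqref{eq:sep} gives two fields $U,W$ of the family whose bracket is bounded and has $z$-component at least $2\theta$ a.e.\ on $D$. Shrinking $D$ so that $A$ is small, we can write
\begin{equation}\label{eq:UW}
[U,W]=\beta_0\,\partial_z+\sum_{i\le k}\beta_iZ_i,\qquad\beta_0\ge\theta,\quad|\beta_i|\le C .
\end{equation}

We first bound the volume of control balls from below. Fix $x$ near the origin, a small $r>0$ and $\delta>0$, and put $f:=\dd_\delta(x,\cdot)$. This function is Lipschitz, and $|X_if|\le1$ a.e. Lift the segments issuing from $x'$ using a smooth uniform approximation of $A$. This produces a smooth graph $z=\psi(\xi)$ over $B_r(x')$ on which $f\le C_1r$. Above the graph define
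\[
\phi(\xi,z):=\max_{\psi(\xi)\le\zeta\le z}f(\xi,\zeta).
\]
Then $\phi$ is Lipschitz and nondecreasing in $z$, and $\phi\ge f$.

We claim that $|X_i\phi|\le C$ a.e.\ on $\{\phi>C_1r\}$. On $\{\phi=f\}$ the two gradients agree a.e. At the other points the maximum is attained at an interior $\zeta$. There $\partial_z\phi=0$, and lifting from $(\xi,\zeta)$ gives $\phi(\xi+e,z)\ge\phi(\xi,z)-C|e|$ for small $e$. So $|\nabla\phi|\le C$ at those of these points where $\phi$ is differentiable, which proves the claim.

Let $E:=\{C_1r<\phi<(C_1+1)r\}$ and
\[
\chi:=\chi_1\Big(\frac{\xi-x'}r\Big)\,\chi_2\Big(\frac\phi r-C_1\Big),
\]
where $\chi_1$ and $\chi_2$ are smooth probability densities with compact support in the unit ball of $\R^k$ and in $(0,1)$. Since $f\ge|\cdot-x|/C$, the function $\phi$ crosses the whole interval $(C_1r,(C_1+1)r)$ on each vertical line, well inside $D$. Hence $\chi$ is Lipschitz with compact support in $E$, and $\int\chi\,\partial_z\phi=r^d$. By mollifying $\phi$ one obtains
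\[
\int\chi\,[U,W]\phi=\int\Div(\chi W)\,U\phi-\Div(\chi U)\,W\phi .
\]
With~\eqref{eq:UW} and the claim, this yields
\[
\theta r^d\le C\int_E\big(r^{-1}+|DU|+|DW|\big).
\]
By absolute continuity of the integral, $|E|\ge\upsilon(r)>0$, independently of $x$ and $\delta$. Letting $\delta\downarrow0$ we get
\[
|\{\dd_0(x,\cdot)\le(C_1+1)r\}|\ge\upsilon(r).
\]

Now let $x_n\to0$. The corresponding balls lie in $\bar B_{4R}$, so some point $y$ belongs to infinitely many of them. By lower semicontinuity $\dd_0(0,y)\le(C_1+1)r$. Hence $\liminf\dd_0(x_n,0)\le2(C_1+1)r$. As $r$ and the sequence are arbitrary, \eqref{eq:goal} follows. This completes the proof of Theorem~\ref{th:main}.\qed

\appendix
\section{Auxiliary lemmata}

We use the notation of Section~\ref{sec:one}. The first lemma is a commutator estimate of the kind introduced in~\cite{DL}.

\begin{lemma}\label{lm:moll}
The bounds~\eqref{eq:moll} hold for $\ell\le R/4$.
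\end{lemma}

\begin{proof}
For $y\in B_{3\ell}(x)$ and $B:=B_\ell(y)$ we have $\rho\,(\fint_Bg^s)^{1/s}\le C\gamma(x)$. This gives the first two lines. The third follows from $\rho^n=\ell$ and the boundedness of the brackets of length $n$.

For the last line let $|w|=j<n$. Then $\rho^{-j-1}E_{iw}$ is the difference of two expressions of the form $(DU)^\ell W^\ell-(DU\,W)^\ell$, with $\{U,W\}=\{X_i,X_w\}$. Such an expression does not change if we subtract from $W$ its mean over $B$. By the H\"older and Poincar\'e inequalities, its value at $y$, and $\ell$ times its gradient at $y$, are therefore bounded by
\[
C\ell\Big(\fint_B|DX_i|^{j+1}\Big)^{\frac1{j+1}}\Big(\fint_B|DX_w|^{\frac{j+1}j}\Big)^{\frac j{j+1}}\le C\ell\fint_Bg^{j+1}.
\]
Since $j+1\le s$, the claim follows.
\end{proof}

\begin{lemma}\label{lm:flow}
Let $u$ be a control on $[0,T]$, $T\le2$, with $|u|\le C$. Let $0<\sigma\le\ell$, and let $\ell$ and $\eta$ be sufficiently small. Denote by $\Phi_t$ and $F_t$ the flows of $\rho\sum u_iX_i^\sigma$ and of $V_u$, and put
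\[
G:=\Big\{x\in B_{3R}:\int_0^T\gamma(\Phi_t(x))\,dt\le\eta\Big\}.
\]
Then, for $x\in G$ and $t\le T$,
\begin{itemize}
\item[(a)] $\det D\Phi_t(x)\ge e^{-C\eta}$, and $|B_{3R}\setminus G|\le C(T/\eta)^p\rho^p$;
\item[(b)] if $\sigma=\ell$, then $|D\Phi_t-\Id|+\ell|D^2\Phi_t|\le C\eta$ on $\bar B_\ell(x)$;
\item[(c)] $|\Phi_t(x)-F_t(x)|\le C\eta\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\rho|DX_i^\sigma|\le C\gamma$ on $B_{4R}$. By Liouville's formula, $\det D\Phi_t(x)\ge e^{-C\eta}$ as long as $\int_0^t\gamma(\Phi_{t'}(x))\,dt'\le\eta$. The flow being smooth, this integral is finite up to time $T$ for a.e.\ $x$. For such $x\notin G$ let $t(x)$ be the first time at which it equals $\eta$. H\"older's inequality and a change of variables give
\[
\eta^p|B_{3R}\setminus G|\le T^{p-1}\int_{B_{3R}\setminus G}\int_0^{t(x)}\gamma(\Phi_t(x))^p\,dt\,dx\le CT^p\|\gamma\|_p^p .
\]
This proves (a).

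For (b), apply Gronwall's lemma with the first line of~\eqref{eq:moll}. It shows first that trajectories from $\bar B_\ell(x)$ stay within $2\ell$ of that of $x$. It then bounds the solutions of the first and second variational equations.

For (c), note that $|\partial_rX_i^r|\le C\mathcal Mg$ for $r\le\ell$, so that $|\rho X_i^\sigma-V_i|\le C\ell\gamma$. As long as $e(t):=|\Phi_t(x)-F_t(x)|\le\ell$, \eqref{eq:moll} then gives $\dot e\le C\ell\gamma(\Phi_t(x))$. The claim follows.
\end{proof}

The last lemma is algebraic. Let $\bar w$ have length $n\ge2$. To piecewise constant controls $u,h$, indexed by the letters of $\bar w$, associate the solution $(b_w)_{1\le|w|\le n}$ of
\begin{equation}\label{eq:b}
\dot b_j=h_j,\qquad\dot b_{jw}=-u_jb_w,\qquad b(0)=0 .
\end{equation}
Write $*$ for concatenation, and identify a vector with the constant control of unit duration. The \emph{null} controls form the smallest class which contains $0$ and is closed under concatenation and under $u\mapsto(-\lambda e_j)*u*(\lambda e_j)$, $\lambda\in\R$. We keep this name after a linear rescaling of time which preserves the trajectories. Multiples of null controls are null. For any complete smooth fields, the flow of a null control at its final time is the identity. Linearizing around such a control is the idea of Coron's return method~\cite{C}.

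\begin{lemma}\label{lm:controls}
Let $\theta'>0$ and $\varsigma=\pm1$. There are a smooth curve $u^\tau$, $0\le\tau\le\tau_0$, in a finite-dimensional space of piecewise constant controls on $[0,1]$, and a probability density $\pi$ on $[0,1]$, with the following properties. The control $u^0$ is null. The solution $b(\tau,\cdot)$ of~\eqref{eq:b} for $(u^\tau,\partial_\tau u^\tau)$ satisfies $b_w(\tau,1)=0$ for $|w|<n$, and
\begin{equation}\label{eq:top}
\int_0^1\Big(|\dot b_{\bar w}-\varsigma\pi|+\sum_{|w|=n,\ w\ne\bar w}|\dot b_w|\Big)dt\le\theta' .
\end{equation}
\end{lemma}

\begin{proof}
The lower part $b':=(b_w)_{|w|<n}$ takes values in a space $\mathbb V$ with basis $(e_w)$. It solves $\dot b'=h-\sum u_jN_jb'$, where $N_je_w=e_{jw}$ if $|w|<n-1$ and $N_je_w=0$ otherwise.

Consider the set of final values of $b'$, for null $u$ and arbitrary $h$. It is a linear space, by concatenation and scaling of $h$. It contains each $e_j$. It is invariant under $e^{-\lambda N_j}$, hence under $N_j$. So it equals $\mathbb V$. Concatenating finitely many controls, we find a single null $\bar u$ for which the map from $h$ to the final value of $b'$ is onto.

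Write $\bar w=iw'$, and choose $\bar h$ so that $(\bar u,\bar h)$ gives the final value $e_{w'}$. Replacing $(\bar u,\bar h)$ by $(\lambda\bar u,\lambda^{2-n}\bar h)$ multiplies $b_w$ by $\lambda^{|w|+1-n}$. For small $\lambda>0$ let
\[
(u^0,h^0):=(-e_i,0)*(\lambda\bar u,-\varsigma\lambda^{2-n}\bar h)*(e_i,0)*(\lambda\bar u,\varsigma\lambda^{2-n}\bar h).
\]
The control $u^0$ is null. On the first arc $b=0$. The second arc takes $b'$ to $-\varsigma e_{w'}$, the third leaves it there, and the fourth brings it back to $0$. On the second and fourth arcs the components of length $n$ have total variation $O(\lambda)$. On the third arc $\dot b_{\bar w}=\varsigma$, and the other components are constant. Rescale time to $[0,1]$ and let $\pi$ be the uniform density on the third arc. For small $\lambda$, \eqref{eq:top} then holds for $(u^0,h^0)$ with $\theta'/2$.

The linear map $L(u)\colon h\mapsto b'(1)$ is onto for $u=u^0$, as one sees by taking $h$ supported on the fourth arc. Choose a finite-dimensional Euclidean space of controls which contains $u^0$ and $h^0$, and on which $L(u^0)$ is still onto. In this space the orthogonal projection $\Pi(u)$ onto $\ker L(u)$ is smooth near $u^0$, and $\Pi(u^0)h^0=h^0$. Let $u^\tau$ solve $\partial_\tau u=\Pi(u)h^0$ with initial value $u^0$. Then $b'(\tau,1)=0$, and~\eqref{eq:top} holds for small $\tau$ by continuity.
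\end{proof}

\end{document}
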